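# A Short Proof that Ward's Method Recovers a Planted Hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Hao, and Rashtchian state that Ward's method recovers a separated hierarchy of spherical Gaussians with high probability. Their proof leaves the analysis of the algorithm to a theorem of Großwendt, Röglin, and Schmidt. We give a direct proof that uses only two standard tail bounds and one quadratic identity. Looking at the smallest unfinished cluster proves the imported theorem in a few lines, with the same constant. That theorem requires every gap to dominate the widest cluster, while the hierarchy theorem assumes only pairwise separation. A second short argument covers the pairwise case and shows that every planted cluster is a node of the dendrogram. We also show that the further claim of recovery by stopping at $k$ clusters is false for arbitrary variances, and we prove it under uniform separation.

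## 1 Introduction

Ward's method [12] builds a tree on a Euclidean dataset by repeatedly making the merge that adds the least squared error. It is natural to ask when this greedy rule finds a hierarchy planted in the data. Zhao, Hao, and Rashtchian [14] study the question for mixtures of spherical Gaussians, which they use to model learned embeddings. Their main theorem says that the hierarchy is recovered if any two clusters on the same level are far apart compared with their own diameters.

Their proof shows that the sample clusters have typical sizes and radii, and then invokes an exact recovery theorem from [5]. All reasoning about the algorithm is inside that citation. Moreover, the cited theorem compares each gap with the largest radius among *all* clusters, whereas [14, Lemma 3] quotes it with a pairwise hypothesis. It therefore does not cover the stated generality.

We replace the citation with two elementary arguments. For uniform separation, we compare the first merge across clusters with a merge available to the smallest unfinished piece. This takes one chain of inequalities. For pairwise separation, we attach a threshold to the first piece that is merged wrongly. Every merge so far costs at most this threshold, and we deduce that the wrong merge costs more.

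This proves the hierarchy theorem under its original hypotheses and with its original success probability. We obtain the constant $c_1=5$, where [14] claims some $c_1<8$. The proof treats each level separately and never estimates the empirical means.

One claim in [14] needs a correction. With very unequal variances, Ward's method may join two narrow components before it finishes a wide one. The tree still contains every component, but stopping at $k$ clusters gives the wrong partition. Thus the stopping claim in [14, Theorem 1] is false as written. We give a counterexample, and we prove the claim when separation is measured against the largest variance. For equal variances this is the original hypothesis.

### 1.1 Related Work

The closest work is that of Großwendt, Röglin, and Schmidt [5]. They prove exact recovery when the centers are more than $2+2\sqrt{2\rho}$ times the largest radius apart, where $\rho$ bounds the ratio of cluster sizes. Under pairwise ("weak") separation they prove a 2-approximation for $k$-means, and show that pieces of two unfinished clusters never merge [5, Lemma 14]. The idea of comparing a wrong merge with an internal one through the estimate (2) below is theirs. Our Lemma 1 is a streamlined proof of their recovery theorem. Our Lemma 2 adds the case in which a piece meets a union of finished clusters. The probabilistic step is the one in [14].

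The update formula we use is of Lance–Williams type [6, 13]. Its consequence (3) is the classical *reducibility* property, which underlies nearest-neighbor chain algorithms [3, 10].

Asking that the target clusters be nodes of the tree follows Balcan, Blum, and Vempala [1]. Single, complete, and average linkage achieve this under strict separation alone, but Ward's method does not [4], and it can fail on unbalanced clusters [2]. Marti et al. [8] give a sufficient condition for Ward's method on nested partitions. Their condition grows with the size of the largest cluster, rather than with the ratio of sizes.

## 2 Clustering Model and Recovery

**Gaussian Mixtures.** We draw $n$ independent points in $\mathbb R^d$ from a mixture of $k\ge2$ components $\mathcal N(\mu_i,\sigma_i^2I_d)$, with weights $w_i>0$ and $\sigma_i>0$. The points are distinct almost surely. Let $C_i$ be the set drawn from component $i$. With natural logarithms, put

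$$
w_{\min}=\min_i w_i,\qquad \nu=\max_{i\ne j}\frac{w_i}{w_j},\qquad S_i=\sigma_i\big(\sqrt d+2\sqrt{\log n}\big).
$$

**Planted Hierarchies.** A hierarchy is a sequence $\mathcal H_1,\dots,\mathcal H_\tau$ of partitions of $[k]$, each refining the next. For $I,J\subseteq[k]$, let $C_I=\bigcup_{i\in I}C_i$ and $w_I=\sum_{i\in I}w_i$, and set

$$
D^+_{I,J}=\max_{i\in I,\,j\in J}\big(\|\mu_i-\mu_j\|+S_i+S_j\big),\qquad
D^-_{I,J}=\min_{i\in I,\,j\in J}\big(\|\mu_i-\mu_j\|-S_i-S_j\big).
$$

Let $\nu_\ell=\max_{I\ne J\in\mathcal H_\ell}w_I/w_J$, and note that $\nu,\nu_\ell\ge1$. We ignore a level with only one part, since it is the root of every dendrogram.

**Ward's Method.** Write $\mu(A)$ for the mean of a finite set $A$, and $W(A)=\sum_{z\in A}\|z-\mu(A)\|^2$. For any disjoint nonempty sets $A,B$, the cost of merging them is

$$\Delta(A,B)=W(A\cup B)-W(A)-W(B).$$

Starting from singletons, the method merges a cheapest pair of current clusters until one cluster remains. Ties are broken arbitrarily. The clusters that occur are the *nodes* of the dendrogram.

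**Recovery.** A partition of the data is *recovered* if each of its parts is a node. It is *recovered by stopping* if it is also the current clustering at some step. A hierarchy is recovered if $\{C_I:I\in\mathcal H_\ell\}$ is recovered for every $\ell$.

## 3 Theoretical Analysis

Throughout this section we assume

$$n\ge \frac{16\log k}{w_{\min}}.$$

The conclusions below all hold on a single event of probability at least $1-2/k$. The numbering matches [14], and the proofs are in Appendix A. We begin with the components.

**Theorem 1.** *Suppose that for all $i\neq j$,*

$$
\|\mu_i-\mu_j\|\ge14\sqrt\nu\,(\sigma_i+\sigma_j)\big(\sqrt d+\sqrt{\log n}\big).
$$

*Then Ward's method recovers $\{C_1,\dots,C_k\}$ with probability at least $1-2/k$. If the hypothesis holds with $2\max_t\sigma_t$ in place of $\sigma_i+\sigma_j$, the partition is recovered by stopping.*

The main theorem concerns the whole hierarchy.

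**Theorem 2.** *Suppose that for every level $\ell$ and all $I\ne J\in\mathcal H_\ell$,*

$$
D^-_{I,J}\ge5\sqrt{\nu_\ell}\,\max\{D^+_{I,I},D^+_{J,J}\}.
$$

*Then Ward's method recovers the hierarchy with probability at least $1-2/k$. Any level at which the hypothesis holds with $\max_{K\in\mathcal H_\ell}D^+_{K,K}$ in place of the pairwise maximum is recovered by stopping.*

The statement in [14] also assumes the mean separation of Theorem 1. We do not need it here. When it holds, the components and the hierarchy are recovered together.

### 3.1 Intuition and Limits

By the estimate (2) below, a merge costs roughly the size of its smaller side times a squared distance. An unfinished piece always has a nearby partner in its own planted cluster. So it will not pay to reach a distant set unless that set is much smaller than itself, and balance prevents a finished cluster from being that small.

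The remaining danger is a *union* of finished clusters, whose mean could lie near the piece even though its members do not. Reducibility removes this danger: cheap merges cannot turn expensive partners into a cheap one.

Such unions do occur. Consider the clusters $\{0,1\}$, $\{10,11\}$, and $\{1000,1100\}$ on the line. The first two are joined at cost $100$, before the third is formed at cost $5000$. All three are nodes, but they are never the current clustering. Appendix B gives a Gaussian version of this example.

The Binary Tree Gaussian Mixture of [14] is symmetric enough to avoid this effect. It has $k=2^h$ equally weighted components of unit variance in dimension $d\ge h$, with means

$$m\,(\pm\alpha^{h-1},\pm\alpha^{h-2},\dots,\pm1,0,\dots,0).$$

For $0\le\ell<h$, level $\ell$ groups the components by their first $h-\ell$ signs.

**Corollary 1.** *If $\alpha\ge5$ and $m\ge24(\sqrt d+\sqrt{\log n})$, then with probability at least $1-2/k$, every level of this hierarchy is recovered by stopping.*

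## 4 Conclusion

The recovery guarantees for Ward's method follow from examining its first mistake. Pairwise separation places every planted cluster in the dendrogram. Uniform separation also controls the order of the merges, so that a planted level can be read off by stopping the algorithm. Gaussianity is used only to bound the radii.

## A Proofs of the Theorems

**Merge Costs.** We first derive two classical facts about $\Delta$ (see [11] for background). For vectors $x,y$ and numbers $u,v>0$, expanding the squares gives

$$
u\|x\|^2+v\|y\|^2=\frac{\|ux+vy\|^2}{u+v}+\frac{uv}{u+v}\|x-y\|^2. \tag{1}
$$

Since $W(A)=\sum_{z\in A}\|z\|^2-|A|\,\|\mu(A)\|^2$, this yields

$$
\Delta(A,B)=\frac{|A||B|}{|A|+|B|}\,\|\mu(A)-\mu(B)\|^2,
\quad\text{where}\quad
\frac{\min\{|A|,|B|\}}2\le\frac{|A||B|}{|A|+|B|}\le\min\{|A|,|B|\}. \tag{2}
$$

Now take disjoint sets $A,U,V$ of sizes $a,u,v\ge1$. Put $x=\mu(U)-\mu(A)$ and $y=\mu(V)-\mu(A)$ in (1), and multiply by $a$. We get

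$$
(a+u+v)\,\Delta(A,U\cup V)=(a+u)\,\Delta(A,U)+(a+v)\,\Delta(A,V)-a\,\Delta(U,V).
$$

Hence, for any $T$,

$$
\Delta(A,U)>T,\quad\Delta(A,V)>T,\quad\Delta(U,V)\le T\quad\Longrightarrow\quad\Delta(A,U\cup V)>T. \tag{3}
$$

The three sets need not be clusters at the same step.

**Blocks and Fragments.** Fix a partition of a finite dataset into at least two *blocks*, with $|P|\le\rho|Q|$ for all blocks $P,Q$. A *fragment* is a cluster that is a proper subset of a block. Let $\operatorname{gap}(P,Q)$ be the distance between the convex hulls of $P$ and $Q$. By convexity, the means of two subsets of $P$ are at most $\operatorname{diam}P$ apart. The means of a subset of $P$ and a subset of $Q$ are at least $\operatorname{gap}(P,Q)$ apart.

**Lemma 1 (Uniform separation).** *Suppose every block has diameter at most $\delta$, and $\operatorname{gap}(P,Q)>\sqrt{2\rho}\,\delta$ for all blocks $P\ne Q$. Then the partition is recovered by stopping.*

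*Proof.* Consider the first merge across blocks, say of $A\subseteq P$ and $B\subseteq Q$. Just before it, every cluster is a fragment or a block. If there are no fragments, we are done. Otherwise, let $F$ be a smallest current fragment, and let $F'$ be another current fragment of the same block. Every current cluster, whether fragment or block, has size at least $|F|/\rho$. By (2),

$$
\Delta(A,B)\ge\frac{|F|}{2\rho}\operatorname{gap}(P,Q)^2>|F|\,\delta^2\ge\Delta(F,F'),
$$

which contradicts the greedy choice. ∎

If every point is within $r$ of the mean of its block, we may take $\delta=2r$, and each gap is at least the distance between the means minus $2r$. So Lemma 1 contains the recovery theorem of [5], with its constant $2+2\sqrt{2\rho}$.

**Lemma 2 (Pairwise separation).** *Suppose $\operatorname{gap}(P,Q)>\sqrt{2\rho}\,\operatorname{diam}P$ for all blocks $P\neq Q$. Then the partition is recovered.*

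*Proof.* Call a merge *bad* if it joins a fragment to a cluster not contained in that fragment's block. Until a bad merge occurs, each cluster is a fragment, a block, or a union assembled by merges from completed blocks. So it suffices to show that no merge is bad.

Suppose the first bad merge joins a fragment $A$ of a block $P$ to a cluster $B$. If both are fragments, name them so that $|A|\le|B|$. Set

$$T=|A|\,(\operatorname{diam}P)^2.$$

*Every merge up to and including this one costs at most $T$.* Just before the bad merge, $P\setminus A$ is a nonempty union of fragments. Clusters only grow, so at each of these steps there were current clusters $A'\subseteq A$ and $A''\subseteq P\setminus A$. By (2), $\Delta(A',A'')\le T$, and the method chose a pair at least as cheap.

*The bad merge costs more than $T$.* If $U$ is a subset of a block $Q\ne P$ and $|U|\ge|A|/\rho$, then (2) gives

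$$
\Delta(A,U)\ge\frac{|A|}{2\rho}\operatorname{gap}(P,Q)^2>T. \tag{4}
$$

If $B$ is a fragment, apply (4) to $U=B$. Otherwise, $B$ consists of one or more blocks other than $P$, and (4) applies to each of them. They were assembled into $B$ by merges of cost at most $T$. Applying (3) at each of those merges gives $\Delta(A,B)>T$.

The two statements contradict each other. ∎

**Lemma 3 (Sizes and radii).** *Let $n\ge16\log k/w_{\min}$. With probability at least $1-2/k$, for every $i$ we have $nw_i/2\le|C_i|\le2nw_i$, and every point of $C_i$ is within $S_i$ of $\mu_i$.*

*Proof.* A binomial variable $N$ with mean $\lambda$ satisfies $\Pr(N\le\lambda/2)\le e^{-\lambda/8}$ and $\Pr(N\ge2\lambda)\le e^{-\lambda/3}$ [9, Theorems 4.4 and 4.5]. A standard Gaussian $Z$ in $\mathbb R^d$ satisfies $\Pr(\|Z\|>\sqrt d+\sqrt{2t})\le e^{-t}$ for $t>0$ [7, Lemma 1].

Take $\lambda=nw_i\ge16\log k$ and $t=2\log n$. A union bound over the $k$ components and the $n$ points bounds the failure probability by

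$$
k\big(k^{-2}+k^{-16/3}\big)+\frac1n\le\frac1k+\frac1{8k}+\frac1{11k}<\frac2k,
$$

where we used $k\ge2$ and $n\ge16k\log2>11k$. ∎

For the rest of this appendix, assume the event of Lemma 3. Suppose a partition of $[k]$ has largest weight ratio $\nu'$. Then its blocks $C_I$ are nonempty and we may take $\rho=4\nu'$, so that

$$
\sqrt{2\rho}<3\sqrt{\nu'}. \tag{5}
$$

**Proof of Theorem 1.** The hypothesis gives $\|\mu_i-\mu_j\|\ge7\sqrt\nu\,(S_i+S_j)$. The hull of $C_i$ lies in the ball of radius $S_i$ about $\mu_i$. Hence $\operatorname{diam}C_i\le2S_i$, and

$$
\operatorname{gap}(C_i,C_j)\ge\|\mu_i-\mu_j\|-S_i-S_j\ge3\sqrt\nu\cdot2S_i .
$$

By (5), Lemma 2 applies. Under the stronger hypothesis, the same calculation holds with every $S_i$ replaced by $\max_tS_t$, and Lemma 1 applies. ∎

**Proof of Theorem 2.** Fix a level $\ell$ and $I\ne J\in\mathcal H_\ell$. Put $M=\max\{D^+_{I,I},D^+_{J,J}\}>0$. By the triangle inequality, $C_I$ and $C_J$ have diameter at most $M$, and any $x\in C_I$ and $y\in C_J$ satisfy $\|x-y\|\ge D^-_{I,J}$. The two hulls lie in the balls of radius $M$ about $x$ and $y$, respectively. Therefore

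$$
\operatorname{gap}(C_I,C_J)\ge D^-_{I,J}-2M\ge3\sqrt{\nu_\ell}\,M.
$$

By (5) and Lemma 2, level $\ell$ is recovered. Under the stronger hypothesis, take $M=\max_{K\in\mathcal H_\ell}D^+_{K,K}$ and use Lemma 1. The event of Lemma 3 does not depend on $\ell$, so this covers all levels at once. ∎

**Proof of Corollary 1.** Fix a level $\ell$. Let $S$ be the common value of the $S_i$, and put $g=m\alpha^\ell\ge12S$. Means in the same group differ only in their last $\ell$ signs. So each block has diameter at most

$$
2m\Big(\sum_{t=0}^{\ell-1}\alpha^{2t}\Big)^{1/2}+2S\le\frac{2g}{\sqrt{24}}+\frac g6\le\frac{11g}{18}.
$$

The means of two different groups have opposite signs in a fixed coordinate of magnitude at least $g$. So the gap between their blocks is at least $2g-2S\ge11g/6$, which is three times the diameter bound. Apply (5) with $\nu'=1$, and then Lemma 1. ∎

## B Failure of the Stopping Rule for Unequal Variances

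We show that no choice of constants makes the pairwise hypothesis sufficient for recovery by stopping.

**Proposition 1.** *For any $c,c_0>0$, there are an integer $n\ge3c_0\log3$ and an equally weighted mixture of $k=3$ Gaussians on the line, with*

$$|\mu_i-\mu_j|\ge c\,(\sigma_i+\sigma_j)\big(1+\sqrt{\log n}\big)\quad\text{for all } i\neq j,$$

*such that Ward's 3-clustering mixes two components with probability greater than $2/k$.*

*Proof.* Fix $n\ge3c_0\log3$ so large that, with probability at least $0.9$, each component receives at least two points. Put $L=c(1+\sqrt{\log n})$. For $0<\varepsilon\le1$, the parameters

$$
(\mu_1,\mu_2,\mu_3)=(0,\,-2L\varepsilon,\,2L),\qquad(\sigma_1,\sigma_2,\sigma_3)=(\varepsilon,\varepsilon,1)
$$

satisfy the separation condition. Generate the samples for all $\varepsilon$ from the same labels and the same standard normal variables. Consider an outcome with at least two points per component.

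As $\varepsilon\to0$, the points of $C_1\cup C_2$ tend to $0$. The points of $C_3$ stay fixed, and almost surely they are distinct and nonzero. By (2), the cost of every merge inside $C_1\cup C_2$ tends to $0$. The cost of joining a point of $C_3$ to another such point, or to a subset of $C_1\cup C_2$, stays bounded away from $0$.

Thus, for all small $\varepsilon$, the method forms $C_1\cup C_2$ before it touches $C_3$. At that moment there are $1+|C_3|\ge3$ clusters, so one part of the 3-clustering contains $C_1\cup C_2$. By Fatou's lemma, the probability of mixing has lower limit at least $0.9>2/3$ as $\varepsilon\to0$. ∎

For $c\ge4c_1+2$, this mixture also satisfies the hypothesis of Theorem 2 with constant $c_1$, for the single level $\{\{1\},\{2\},\{3\}\}$. So under the pairwise hypothesis, "recovered" in Theorem 2 cannot be strengthened to "recovered by stopping."
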